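# Trading Index Lookups for Random Rows: Distinct Values Estimators for Local Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query optimizer needs to know how many distinct values survive a selection, a join, a difference or a HAVING clause. With an index, it can often find out by picking random values and looking up a few rows for each. Often it has only a uniform sample of the rows, in which most of those lookups would fail. We determine, up to a constant factor, the worst-case cost of replacing the index by the sample. Consider any database with $D$ distinct values and a bounded number of keys per row, and any condition that can be checked with $t$ index lookups. The number of values satisfying the condition can be estimated within $\epsilon D$ from an $O((t+\log(1/\epsilon))/\log D)$ fraction of the rows. For $t\ge2$ and small $\epsilon$, some conditions require this fraction whenever it is below one. The estimator runs the lookup algorithm, unchanged, on subsamples and combines the results linearly.

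We then turn to power laws. On a Zipfian column with skew $\theta>0$ and least frequency $\mu$, the optimal fraction for worst-case HAVING clauses is $\Theta(\mu\epsilon^{-\theta}/\log D)$, for small $\epsilon$ and large $D$. For $\theta<1$ and fixed $\mu$ and $\epsilon$, a sample of $O(D/\log D)$ rows suffices for every fixed relational algebra query whose joins are on keys. For $\theta\ge1$, a single join can require a constant fraction of the rows.

## 1 Introduction

Query plans are chosen using estimates of the number of distinct values at each step of a query. Only the first of these estimates concerns a stored column. The others concern derived results, such as the customers with an order that was never shipped. The problem of estimating such counts from samples of the stored tables goes back to Hou, Ozsoyoglu and Taneja [11], and it is still studied in practice [13].

For a stored column the problem is well understood. Charikar, Chaudhuri, Motwani and Narasayya [2] showed that no small sample guarantees a small ratio error on all tables. Motwani and Vassilvitskii [16] avoided this obstacle by assuming that the column is Zipfian, and obtained sample sizes that depend on the number of distinct values $D$ and not on the number of rows $n$. Valiant and Valiant [24] later showed that, with no assumption on the data, $\Theta(n/\log n)$ rows are necessary and sufficient for additive error $\epsilon n$. Sharper forms of this result appear in [18, 21, 25], and an extension to several populations appears in [23].

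These results concern frequencies, and the answer to a query also depends on how rows are linked to one another. A column that is Zipfian in storage need not be Zipfian after a selection. Guarantees for queries are available if the sample is built for the purpose during a scan of the data [1, 8, 22], but a scan is what sampling was meant to avoid.

A related question arises in property testing: when can chosen queries be replaced by random samples [9]? Over a fixed alphabet, constant-query testers can be converted to use $n^{1-\Omega(1)}$ samples [5, 7]. The lower bound of [24] rules out such a saving for tables. Certain constant-query graph algorithms can be simulated on a randomly ordered stream of edges [4, 15, 19], but these simulations read the whole stream. Particular parameters, such as the number of connected components, have been estimated from sampled subgraphs for restricted classes of graphs [12]. We know of no earlier general simulation that reads a vanishing fraction of the rows when frequencies are unbounded.

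**1.1 Our Results** We consider algorithms that draw random distinct values and follow an index from a key to the rows containing it. Our main result (Theorems 4.1 and 4.2) concerns databases with a bounded number of keys per row. The count defined by any algorithm with $t$ such lookups can be estimated within $\epsilon D$ from a uniform sample of

$$O\!\left(n\cdot\min\Big\{1,\ \frac{t+\log(1/\epsilon)}{\log D}\Big\}\right)$$

rows. For $t\ge 2$, small $\epsilon$ and large $D$, some algorithm requires this many. In the worst case, then, each index lookup costs $\Theta(n/\log D)$ random rows.

The upper bound makes no assumption on the frequencies. The classical distinct values problem is its case $t=1$. It extends to sampling whole pages, and it shows that a graph problem solvable with a constant number of random vertex and neighbor queries is solvable from an $O(1/\log D)$ fraction of the edges, whatever the degrees.

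We then ask what a power law is worth once a query is applied to the data. Suppose that the value of rank $i$ occurs $\lfloor\mu(D/i)^\theta\rfloor$ times.

- To count the values whose rows satisfy a worst-case predicate, the optimal sampling rate is $\Theta(\mu\epsilon^{-\theta}/\log D)$, for every $\theta>0$, small $\epsilon$ and sufficiently large $D$ (Theorem 5.1). The lower bound holds even though the list of frequencies is known exactly.
- For $0<\theta<1$, fixed $\mu$ and fixed small $\epsilon$, every fixed relational algebra query with joins on keys can be handled with $O(D/\log D)$ rows, and a plain selection can require this many. Differences and aggregates are allowed, and the number of joins affects only the constant. For $\theta\ge1$, one join can require a third of the database (Theorem 5.2).

Sections 2 and 3 give the model and explain the approach. Section 4 presents the estimator, its analysis and the matching lower bound. Section 5 treats power laws, and Section 6 discusses the limits of the results.

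## 2 Preliminaries

A database $R$ is a set of $n$ rows, drawn from any number of tables. Rows have identifiers, so two rows may have the same contents. Some columns are *key columns*, and their entries are *keys*. Every row has between one and $w$ keys, and the rest of it is its *payload*. The *frequency* of a key is the number of rows that contain it.

We fix a set $\Gamma$ of possible keys, such as the domain of one column or the set of all keys. The members of $\Gamma$ that occur in $R$ are its *values*, and $D$ is their number.

A *cursor* on a key $v$ gives each row containing $v$ an independent uniform tag in $[0,1]$. It returns these rows, with their tags, in increasing order of tag.

DEFINITION 2.1. *A $t$-lookup algorithm is a randomized adaptive algorithm that outputs a number in $[0,1]$ after at most $t$ of the following operations, the first of which is a Draw.*

- **Draw:** Choose a value uniformly among the distinct values, open a new cursor on it, and return the value and the first row.
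- **Open:** Open a new cursor on a key of a row already returned, and return the first row.
- **Next:** Return the next row of an open cursor, or report that none is left.

The tags let the algorithm approximate large frequencies. It cannot ask for an exact frequency, and a cursor ranges over all tables together.

The quantity to be estimated is
$$\Phi(R)=D\cdot E[\text{output}]=\sum_v\varphi(v,R),$$
where $\varphi(v,R)$ is the expected output when the first Draw yields $v$. If the algorithm checks a condition on that first value, then $\Phi(R)$ is the number of distinct values satisfying the condition. We define $\Phi(S)$ for $S\subseteq R$ in the same way, with $\varphi(v,S)=0$ when $v$ does not occur in $S$.

The *sample at rate $z$*, written $S_z$, contains each row independently with probability $z$. An estimator receives $S_q$, so it reads $qn$ rows in expectation. It is *$\epsilon$-accurate* if its error is at most $\epsilon D$ with probability at least $2/3$. Our lower bounds hold even if it is told $n$ and $D$.

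We write TV for total variation distance, and use the standard inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

## 3 Estimators

We want an estimator with three properties.

**Generality:** It should apply to every lookup algorithm, with no analysis of the particular query.

**Worst-Case Guarantees:** Its error bound should hold for all frequencies and all patterns of links between rows.

**Vanishing Rate:** The fraction of rows that it reads should tend to zero as $D$ grows.

The benchmark is the following result for one column.

THEOREM 3.1. ([24, 25]) *For fixed small $\epsilon$, a sample of $\Theta(n/\log n)$ rows is necessary and sufficient to estimate the number of distinct values in a column within $\epsilon n$.*

Running a query on the sample errs in both directions. A row of a $k$-way join survives with probability only $q^k$, while a NOT EXISTS condition tends to become true. We therefore study how the answer changes with the sampling rate, through the polynomial
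$$F(z)=E[\Phi(S_z)].$$
Subsampling gives estimates of $F$ on $[0,q]$, and we want $F(1)$.

Degrading the data further and extrapolating back is the idea of the SIMEX method [3]. Controlling such an extrapolation by complex analysis comes from work on population recovery [14, 20], and it was applied to one column by Polyanskiy and Wu [21]. We add two facts about lookup algorithms. First, a lookup may pass over any number of absent rows, but it stops at the first row that is present. This alone bounds $F$ on a complex disc. Second, no single row can be found from many starting values, even when some keys are very frequent. This bounds the variance.

## 4 Extrapolation Algorithm

Fix a $t$-lookup algorithm $\mathcal A$, an accuracy $\epsilon\in(0,1)$ and a rate $q\in(0,1]$. Let $N=\lceil (4/q)\ln(2\cdot4^t/\epsilon)\rceil$. For $1\le j\le N$ put
$$x_j=\frac{jq}{4N},\qquad z_j=\frac{4x_j}{1+3x_j}\le q,$$
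and define
$$B(x)=\prod_{l=1}^N\frac{x-x_l}{x+x_l},\qquad b_j=(-1)^{N-j}\,\frac{2B(1)\,x_j}{1-x_j^2}\binom{N+j}{j}\binom Nj .$$

**Algorithm 1** Extrapolation Algorithm

1. For $j=1,\dots,N$:
   - Keep each row of $S_q$ independently with probability $z_j/q$, and index the resulting subsample.
   - Run $\mathcal A$ on the subsample once from each of its values, with fresh randomness. Let $Y_j$ be the sum of the outputs.
2. Output $\widehat\Phi=\sum_j b_jz_j^{\,t}\,Y_j$.

The algorithm uses neither $n$ nor $D$. Note that $E[Y_j]=F(z_j)$.

**4.1 Analysis** We first put the runs of $\mathcal A$ on all subsets of $R$ on one probability space. For each key $v$ and each $c\le t$, choose tags for all rows of $R$ containing $v$, to be used by the $c$-th cursor opened on $v$. For each Draw, choose a uniformly random order of the values of $R$. On a subset $S$, a cursor skips the rows outside $S$, and a Draw takes the first value in its order that occurs in $S$. This gives the correct distribution for every $S$.

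Let $\Omega$ be the complex disc $|z-2/3|\le 2/3$.

LEMMA 4.1. *For all $z\in\Omega$, we have $|z^tF(z)|\le4^tD$.*

*Proof.* Fix a starting value $v$, all tags and orders, and the coins of $\mathcal A$. The output is now a function of $S$, which we take to be $0$ if $v$ does not occur in $S$.

This function is computed by a decision tree that asks questions of the form "is row $e$ in $S$?" and never repeats a question. A cursor operation goes through rows in tag order until it reaches one that is present. The first Draw does the same for the rows of $v$. A later Draw goes through the values in its order, and through the rows of each value in the order of its next unused cursor, until it reaches a row that is present. Each operation receives at most one answer "yes". So if the path to a leaf $\ell$ has $a_\ell$ answers "yes" and $a'_\ell$ answers "no", then $a_\ell\le t$.

Let $o_\ell\in[0,1]$ be the output at $\ell$. The expected output on $S_z$ is the polynomial
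$$P(z)=\sum_\ell o_\ell\,z^{a_\ell}(1-z)^{a'_\ell}.$$
Let $z\in\Omega$ be nonzero, and put $r=1-|1-z|$. Since $\operatorname{Re}z\ge\frac34|z|^2$ on $\Omega$, we have $1-|1-z|^2\ge|z|^2/2$. Hence $|z|^2/4\le r\le|z|$, and $r\in(0,1]$. Therefore
$$|P(z)|\le\Big(\frac{|z|}r\Big)^t\sum_\ell r^{a_\ell}(1-r)^{a'_\ell}=\Big(\frac{|z|}r\Big)^t\le\Big(\frac4{|z|}\Big)^t.$$
The equality holds because the sum is the total probability of the leaves under $S_r$. Averaging over the fixed randomness and summing over the $D$ values proves the lemma. ∎

LEMMA 4.2. *We have $\sum_j|b_j|\le6^N$. If a polynomial $G$ satisfies $|G|\le M$ on $\Omega$, then*
$$\Big|G(1)-\sum_jb_jG(z_j)\Big|\le Me^{-qN/4}.$$

*Proof.* Since $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$, we have $0<B(1)\le e^{-qN/4}$. The first claim follows from $x_j\le1/4$, $\binom{N+j}j\le2^{N+j}$ and $\sum_j2^j\binom Nj\le3^N$.

The map $z(x)=4x/(1+3x)$ sends the half-plane $\operatorname{Re}x\ge0$ into $\Omega$, and it fixes $1$. Consider the rational function
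$$I(x)=\frac{2\,G(z(x))}{(1-x^2)B(x)} .$$
In this half-plane it is $O(|x|^{-2})$ at infinity, and its only possible poles are simple ones at $1,x_1,\dots,x_N$. The residue theorem gives
$$\frac1{2\pi}\int_{-\infty}^{\infty}I(iy)\,dy=\frac{G(1)}{B(1)}-\sum_j\frac{2G(z_j)}{(1-x_j^2)B'(x_j)}.$$
As $|B(iy)|=1$, we have $|I(iy)|\le2M/(1+y^2)$, so the left side has modulus at most $M$. Also,
$$\frac1{B'(x_j)}=2x_j\prod_{l\ne j}\frac{j+l}{j-l}=(-1)^{N-j}x_j\binom{N+j}j\binom Nj .$$
Multiplying the residue identity by $B(1)$ gives the second claim. ∎

These two lemmas control the bias. The weights are exponentially large in $N$, so we also need each $Y_j$ to be well concentrated. For a row $f\in S$, let its *load* $L_f(S)$ be the sum, over the values $v$ of $S$, of the probability that the run from $v$ on $S$ returns $f$.

LEMMA 4.3. *For every $S$ and every $f\in S$, we have $L_f(S)\le t(4w)^t$. Moreover, $\sum_fL_f(S)\le tD$.*

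*Proof.* The second claim holds because a run returns at most $t$ rows. For the first, let $S$ have $d$ values, and write $\deg(v)$ for the frequency of $v$ in $S$. Then $L_f(S)/d$ is the probability that a run from a uniformly random value returns $f$.

Suppose that it does, through a cursor on some key. That key first became known either by being drawn, or by appearing in a row returned by a cursor on a key known earlier. Tracing back in this way gives a chain
$$v_1,\ e_1,\ v_2,\ e_2,\ \dots,\ v_\ell,\ e_\ell=f$$
with the following properties:

1. The keys $v_i$ are distinct, and $v_1$ was drawn.
2. Row $e_i$ is at some position $p_i$ in the $c_i$-th cursor on $v_i$, and it contains $v_{i+1}$ if $i<\ell$.
3. We have $\sum p_i\le t$ and $\sum c_i\le t$, since at least $\max(p_i,c_i)$ operations were spent on $v_i$.

There are at most $\binom t\ell^2$ choices of the numbers $p_i$ and $c_i$. Fix these numbers and the chain. By independence, properties 1 and 2 hold with probability at most $(t/d)\prod_i1/\deg(v_i)$.

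Now sum over chains, working backward from $f$. There are at most $w$ choices of $v_i$ given $e_i$, and at most $\deg(v_i)$ choices of $e_{i-1}$ given $v_i$. The frequencies cancel, and the sum is at most $(t/d)w^\ell$. Thus
$$L_f(S)\le t\sum_{\ell\le t}w^\ell\binom t\ell^2\le t(4w)^t. \qquad ∎$$

LEMMA 4.4. *For every $j$, we have $\operatorname{Var}(Y_j)\le2t^2(4w)^tD$.*

*Proof.* A run on $S$ that does not return $f$ is identical to the coupled run on $S\setminus\{f\}$. Hence $|\Phi(S)-\Phi(S\setminus\{f\})|\le L_f(S)$. The Efron–Stein inequality [6] gives, for $S=S_z$,
$$\operatorname{Var}\Phi(S)\le\sum_{f\in R}z(1-z)\,E\big[(\Phi(S\cup\{f\})-\Phi(S\setminus\{f\}))^2\big]\le E\sum_{f\in S}L_f(S)^2 .$$
By Lemma 4.3 this is at most $t^2(4w)^tD$. Given its subsample $S$, the variable $Y_j$ has mean $\Phi(S)$ and variance at most $D$. Adding the two variances proves the lemma. ∎

THEOREM 4.1. *Let $C_w=80+4\ln(4w)$. For every $t$-lookup algorithm and every database with $D\ge2$ values, if*
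$$q\ \ge\ C_w\,\frac{t+\ln(1/\epsilon)}{\ln D},$$
*then $|\widehat\Phi-\Phi(R)|\le\epsilon D$ with probability at least $1-4/\sqrt D$.*

*Proof.* Apply Lemma 4.2 to $G(z)=z^tF(z)$. By Lemma 4.1, the bias is at most $4^tDe^{-qN/4}\le\epsilon D/2$.

Put $\tau=(t+\ln(1/\epsilon))/q$, so that $N\le10\tau$ and $\tau\le(\ln D)/C_w$. By Lemmas 4.2 and 4.4, the standard deviation of $\widehat\Phi$ is at most
$$6^N\sqrt2\,t\,(4w)^{t/2}\sqrt D\ \le\ \epsilon\sqrt D\,e^{(19+\ln(4w))\tau}\ \le\ \epsilon D^{3/4}.$$
Chebyshev's inequality completes the proof. ∎

If the required rate exceeds one, we simply read the whole database. Since disks deliver pages rather than rows, the following form is also useful.

COROLLARY 4.1. *Suppose that the rows are placed arbitrarily on pages of at most $h<D$ rows, and that whole pages are sampled and subsampled. Then the error is at most $\epsilon D$ with probability at least $1-4\sqrt{h/D}$, provided that $q\ge C_w(t+\ln(1/\epsilon))/\ln(D/h)$.*

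*Proof.* In Lemma 4.1, let the tree ask about pages. Each operation still receives at most one "yes". The load of a page is at most the sum of the loads of its rows, so the bound in Lemma 4.4 grows by a factor of at most $h$. The rest of the proof is unchanged. ∎

A graph is a database whose rows are its edges and whose values are its vertices. A Draw gives a random vertex, an Open gives a random neighbor, and Next continues through an adjacency list.

COROLLARY 4.2. *Suppose that a $t$-lookup algorithm decides a promise problem with probability $2/3$ on graphs with $D$ vertices, none of them isolated. Then the problem can be decided with probability $1-8/\sqrt D$ from a sample of the edges at rate $\min\{1,O(t/\ln D)\}$.*

*Proof.* Use Theorem 4.1 with $\epsilon=1/10$ to estimate both $\Phi$ and $D$. The latter is the count for the algorithm that always outputs $1$. Accept if the first estimate exceeds half of the second. ∎

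For example, Nguyen and Onak [17] estimate the size of a maximum matching within $\epsilon D$ in a graph of bounded degree, by exploring the neighborhoods of a constant number of random vertices. If only the average degree is bounded by $d$, we can first discard the vertices of degree above $d/\epsilon$. There are at most $\epsilon D$ of them, and each is recognized with a constant number of lookups. So, for fixed $d$ and $\epsilon$, an $O(1/\log D)$ fraction of the edges determines the matching size within $O(\epsilon D)$.

**4.2 Lower Bound** We now show that Theorem 4.1 has the right dependence on $t$, $\epsilon$ and $D$ together. We start from a sequence that sampling almost erases. Generating functions of this kind appear in the lower bounds of [20, 21]. We add a factor that gives the sequence finite moments.

LEMMA 4.5. *For every integer $a\ge1$ there are a real sequence $(\sigma_k)_{k\ge0}$ and a number $q_a\in(0,1/2]$ such that $\sigma_0=1$, some other term is nonzero, $\sum_kk^a|\sigma_k|<\infty$, and for all $q\le q_a$,*
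$$\sum_{j\ge0}|h_j|\le e^{-1/(4q)},\qquad\text{where } h_j=\sum_k\sigma_k\Pr[\mathrm{Bin}(k,q)=j].$$

*Proof.* Let $g(y)=\sum\sigma_ky^k=(1-y)^{2a+2}e^{-y/(1-y)}$. Each derivative of $g$ of order at most $a+1$ is a polynomial times $e^{-y/(1-y)}$. These derivatives are bounded on $|y|<1$, because $\operatorname{Re}\frac1{1-y}\ge\frac12$ there. Parseval's identity gives $\sum k^{2a+2}\sigma_k^2<\infty$, and Cauchy–Schwarz then gives $\sum k^a|\sigma_k|<\infty$.

The $h_j$ are the coefficients of $h(y)=g(y')$, where $y'=1-q+qy$. For $|y|<1$ we have $\operatorname{Re}\frac1{1-y'}\ge\frac1{2q}$. So $|h|$ and $|h'|$ are at most $Ce^{-1/(2q)}$ on this disc, with $C$ depending only on $a$. By Parseval and Cauchy–Schwarz again,
$$\sum_j|h_j|\le|h(0)|+2\sup|h'|\le3Ce^{-1/(2q)}.$$
This is at most $e^{-1/(4q)}$ for small $q$. ∎

Put $A=\sum|\sigma_k|>1$. Let $s(k)$ be $-1$ if $\sigma_k<0$, and $+1$ otherwise. The tables below have one key column, and a *group* is the set of rows with one value. A *hard group of order $m$ and sign $b\in\{+1,-1\}$* is generated as follows.

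1. Choose $K_1,\dots,K_m$ independently with $\Pr[K_i=k]=|\sigma_k|/A$, and include $K_i$ rows with payload $i$.
2. Include one *check row*, whose payload is the symbol $+$ or $-$ according to the sign of $b\prod_is(K_i)$.
3. Include some number of *blank* rows, chosen independently of $b$ and the $K_i$.

Call any group *valid* if it has exactly one check row, and the sign in that row equals $\prod_is(K_i)$, where $K_i$ counts its rows with payload $i$. A hard group is valid exactly when $b=+1$, so reading the group reveals its sign. A sample almost never does.

LEMMA 4.6. *For $q\le q_a$, the samples of hard groups of order $m$ and opposite signs are within TV distance $e^{-m/(4q)}$.*

*Proof.* The blank rows can be ignored. Outcomes that miss the check row have the same probability under both signs. Consider an outcome with a given check row and with $j_i$ rows of payload $i$. Its two probabilities differ by $\pm q\prod_i(h_{j_i}/A)$. Summing over outcomes, the distance is $q(\sum_j|h_j|/A)^m$, and Lemma 4.5 applies. ∎

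We will pad our tables to a prescribed shape, and the padding must reveal nothing. The next lemma is a standard second moment computation.

LEMMA 4.7. *Take $\nu$ groups of $j$ blank rows each, and delete one row from each of $u$ groups chosen uniformly at random. Let $P$ and $P'$ be the laws of the vector of sampled group sizes without and with the deletion. For $q\le1/2$,*
$$1+\chi^2(P'\|P)\le\exp(2qu^2/\nu).$$

*Proof.* The likelihood ratio of $\mathrm{Bin}(j-1,q)$ to $\mathrm{Bin}(j,q)$ at $x$ is $(j-x)/(j(1-q))$. Its second moment is $1+\gamma$, where $\gamma=q/(j(1-q))\le2q$. Let $V$ and $V'$ be independent choices of the $u$ groups. Then
$$1+\chi^2=E\,(1+\gamma)^{|V\cap V'|}\le\sum_i\binom ui\Big(\frac{\gamma u}\nu\Big)^i\le e^{\gamma u^2/\nu}. \qquad ∎$$

In all our constructions, value names and row identifiers are assigned by uniformly random permutations, so they carry no information.

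THEOREM 4.2. *There are absolute constants $c,\epsilon_0,D_0>0$ with the following property. For all $t\ge2$, $\epsilon\le\epsilon_0$ and $D\ge D_0$, there is a $t$-lookup algorithm for which no estimator with*
$$q\le c\min\Big\{1,\ \frac{t+\ln(1/\epsilon)}{\ln D}\Big\}$$
*is $\epsilon$-accurate on all tables with one key column, $D$ values and $O(D\ln D)$ rows.*

*Proof.* Use Lemma 4.5 with $a=2$, and let $c_0=\min\{8q_a,\,1/(2\ln A)\}$. Let $m$ be an integer with $1\le m\le c_0\ln D$, and suppose that $q\le m/(8\ln D)$.

Take $D-1$ independent hard groups of order $m$, with a common sign $b$ and no blank rows. By Lemma 4.6, their samples under the two signs are within distance $De^{-m/(4q)}\le1/D$.

Their total size $X$ has mean and variance $O(mD)$. So there are integers $x_0=O(mD)$ and $1\le\Delta=O(\sqrt{mD})$ such that $x_0\le X\le x_0+\Delta$ with probability at least $0.99$. Put $\nu=10^4\Delta^2$ and $n=x_0+\nu$. If $X$ is in this range, complete the table with one more value, having $n-X$ blank rows. Otherwise use any fixed table with $n$ rows and $D$ values. By Lemma 4.7 with $j=1$, for each $X$ in the range, the number of sampled blank rows is within distance $0.01$ of $\mathrm{Bin}(\nu,q)$. The whole samples under the two signs are therefore within distance $1/D+0.04\le0.05$.

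It now suffices to find an algorithm for which, with probability at least $0.98$, we have $\Phi=0$ when $b=-1$ and $\Phi>2\epsilon D$ when $b=+1$. An $\epsilon$-accurate estimator would then distinguish the signs with advantage above $0.3$. We have two such algorithms.

*First algorithm.* Read the drawn group for up to $t$ lookups, and output $1$ if its end is reached and it is valid. The mean size of a hard group is at most $\kappa m$, for an absolute constant $\kappa$. Suppose that $m\le t/(200\kappa)$. Then a hard group has $t$ or more rows with probability at most $1/200$. So, with probability at least $0.99$, at least half of the hard groups can be read in full. This gives $\Phi\ge(D-1)/2>2\epsilon D$ when $b=+1$, while $\Phi=0$ when $b=-1$.

*Second algorithm.* Using two lookups, output $1$ if the drawn group consists of a single check row with payload $+$. Since $s(0)=+1$, we have $\Phi=0$ when $b=-1$. When $b=+1$, the number of such hard groups is $\mathrm{Bin}(D-1,A^{-m})$. Suppose that $m\le\ln(1/(8\epsilon))/\ln A$. Then $A^{-m}\ge\max\{8\epsilon,D^{-1/2}\}$, and by Chebyshev's inequality this number exceeds $2\epsilon D$ with probability at least $0.99$.

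Choose the algorithm that permits the larger $m\le c_0\ln D$. For small $\epsilon_0$ and large $D_0$, this $m$ is at least $1$ and is $\Omega(\min\{t+\ln(1/\epsilon),\ \ln D\})$. ∎

## 5 Power Law Distributions

A condition on a frequent value may take many lookups to check. A power law limits the number of such values, and this lets us apply Theorem 4.1 to conditions that come with no bound on their lookups.

**5.1 Zipfian Columns** Consider a table with one key column. For an integer $\mu\ge1$, call it *$(\theta,\mu)$-Zipfian* if its value of rank $i$ has frequency $\lfloor\mu(D/i)^\theta\rfloor$. Up to rounding, these frequencies are proportional to the probabilities assumed in [16]. A *group count* is the number of values whose group satisfies a given predicate, that is, the size of a GROUP BY query with a HAVING clause.

THEOREM 5.1. *For every $\theta>0$ there are $c,C,\epsilon_0>0$, depending only on $\theta$, such that the following holds for all $\mu$, all $\epsilon\le\epsilon_0$ and all $D\ge D_0(\theta,\mu,\epsilon)$.*

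*(a) Every group count has an $\epsilon$-accurate estimator at rate $C\mu\epsilon^{-\theta}/\ln D$, on all tables whose $i$-th largest frequency is at most $\mu(D/i)^\theta$.*

*(b) There is a group count for which no estimator with rate at most $c\mu\epsilon^{-\theta}/\ln D$ is $\epsilon$-accurate on all $(\theta,\mu)$-Zipfian tables.*

*Proof.* (a) All but $\epsilon D/2$ of the groups have at most $\mu(2/\epsilon)^\theta$ rows, so they can be read with $t=\lfloor\mu(2/\epsilon)^\theta\rfloor+1$ lookups. Let the algorithm evaluate the predicate if it reaches the end of the group, and output $0$ otherwise. Apply Theorem 4.1 with accuracy $\epsilon/2$, and note that $\ln(2/\epsilon)\le(2/\epsilon)^\theta/\theta$.

(b) We count valid groups. The plan is to place hard groups in an exactly Zipfian table, and to show that the remaining groups reveal nothing about them.

Put $\beta=1/\theta$, and use Lemma 4.5 with an integer $a>4(2+\beta)$. Fix an integer $m\ge\mu$, and suppose that $q\le m/(8\ln D)$. Asymptotic notation in this proof refers to $D\to\infty$ with $\theta,\mu,m$ fixed. Named constants depend only on $\theta$.

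For $j\ge\mu$, a Zipfian table has $T_j=\lfloor D(\mu/j)^\beta\rfloor$ groups of size at least $j$. It has $n_j=T_j-T_{j+1}$ groups of size exactly $j$. Let $J=\lfloor D^{1/(4(2+\beta))}\rfloor$. For large $D$ and $\mu\le j\le J$,
$$n_j\ge c_2D\mu^\beta j^{-1-\beta}\ge c_2D^{3/4}.$$

*The hard groups.* Give a hard group of order $m$ a number of blank rows uniform on $\{m+1,\dots,2m\}$. Its size $Z$ satisfies $m<Z\le Z'$, where $Z'=1+2m+\sum K_i$. Minkowski's and Markov's inequalities give $\Pr[Z'\ge j]\le C_1(m/j)^a$. By conditioning on the $K_i$ we get, for $j>m$,
$$\Pr[Z=j]\le\frac1m\Pr[Z'\ge j]\le C_1m^\beta j^{-1-\beta}.$$
Let $c_1=\min\{1/2,\ c_2/(4C_1)\}$. Take $H=\lfloor c_1D(\mu/m)^\beta\rfloor$ independent hard groups with a common sign $b$. Then $H\Pr[Z=j]\le n_j/4$ for $\mu\le j\le J$.

Let $W_j$ be the number of hard groups of size at least $j$, and let $\delta_j=(\ln D)^{1/4}\sqrt D\,j^{1-a/2}$. We have $\operatorname{Var}W_j\le EW_j=O(Dj^{-a})$, and $EW_{J+1}=o(1)$. By Chebyshev's inequality and a union bound, the following event has probability $1-o(1)$:
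$$\mathcal E:\qquad W_{J+1}=0,\quad\text{and}\quad|W_j-EW_j|\le\delta_j\ \text{ for all } m<j\le J.$$

*The padding.* Define
$$r_j=\begin{cases}H&\text{if }\mu\le j\le m,\\ \lfloor EW_j-\delta_j\rfloor&\text{if }m<j\le J,\\ 0&\text{if }j>J.\end{cases}$$
The *reference padding* has $\nu_j=n_j-r_j+r_{j+1}$ blank groups of size $j$, for each $j\ge\mu$. It is not random. For $m\le j\le J$ we have $r_j-r_{j+1}\le H\Pr[Z=j]+O(\sqrt D\ln D)$, so $\nu_j\ge n_j/2$. For all other $j$ we have $\nu_j=n_j$. The reference padding has $T_j-r_j$ groups of size at least $j$.

Suppose that $\mathcal E$ holds. For $m<j\le J$ let $u_j=W_j-r_j$, so that $0\le u_j\le2\delta_j+1\le\nu_j$. Delete one row from each of $u_j$ random reference groups of size $j$, for all these $j$ simultaneously. The padding now has $T_j-W_j$ groups of size at least $j$, for every $j\ge\mu$. Together with the hard groups it forms an exactly Zipfian table. If $\mathcal E$ fails, use any fixed Zipfian table.

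*The distance.* On $\mathcal E$,
$$\sum_{m<j\le J}\frac{u_j^2}{\nu_j}=O\Big(\sum_{j\le J}\big(\sqrt{\ln D}\,Dj^{2-a}+1\big)\frac{j^{1+\beta}}D\Big)=O(\sqrt{\ln D}).$$
Apply Lemma 4.7 independently to each size. Since $q=O(1/\ln D)$, the sample of the padding, given any hard groups satisfying $\mathcal E$, is within distance $o(1)$ of the sample of the reference padding. By Lemma 4.6, the samples of the hard groups under the two signs are within distance $1/D$. The whole samples are therefore within distance $o(1)$.

On $\mathcal E$, the number of valid groups is $H$ when $b=+1$ and $0$ when $b=-1$. Take $\epsilon_0=c_1/3$ and $m=\lfloor\mu(c_1/(3\epsilon))^\theta\rfloor\ge\mu$. Then $H>2\epsilon D$ for large $D$, so no estimator with $q\le m/(8\ln D)$ is $\epsilon$-accurate. ∎

The same tables show that even the simplest query is hard.

COROLLARY 5.1. *For every $\theta>0$ and $\mu\ge1$ there are an $\epsilon>0$ and a selection on the payload with the following property. Every $\epsilon$-accurate estimator for the number of distinct values among the selected rows of a $(\theta,\mu)$-Zipfian table needs $q=\Omega(1/\ln D)$.*

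*Proof.* Use the construction above with $m=\mu$, and select the rows whose payload is a number or $+$. When $b=+1$, every hard group has a selected row. When $b=-1$, the hard groups with all $K_i=0$ have none. With probability $1-o(1)$ there are at least $HA^{-m}/2=\Omega(D)$ such groups. ∎

The skew causes this difficulty. If $\theta=0$, every group has $\mu$ rows. By Möbius inversion, a predicate on a group is then a sum of terms of size at most $2^\mu$, one for each nonempty subset of its rows. Weighting each sampled subset of $i$ rows by $q^{-i}$, in the manner of Goodman [10], gives an unbiased estimator with variance at most $D(4/q)^{2\mu}$. For fixed $\mu$ and $\epsilon$, the rate $O(D^{-1/(2\mu)})$ then suffices. Any positive skew destroys this polynomial saving.

**5.2 Joins** We now allow several tables, and let $\Gamma$ be the set of all keys. Let $\mathcal B_1(v)$ be the set of rows containing $v$. Let $\mathcal B_{i+1}(v)$ be the set of rows that share a key with a row of $\mathcal B_i(v)$. A condition on $v$ is *$\rho$-local* if it is determined by $v$ and $\mathcal B_\rho(v)$.

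Consider a query built from selection, projection, union, difference, grouping with aggregates, and joins that each equate at least one pair of key columns. Key columns of intermediate results are those inherited from stored key columns. For such a query, the condition "$v$ appears in a given key column of the result" is $\rho$-local, where $\rho$ depends only on the query.

To see this, use induction on the query to show that the result rows with key $v$ are determined by $\mathcal B_\rho(v)$, and that all their keys occur in $\mathcal B_\rho(v)$. A stored table has radius $1$. A join adds the radii of its arguments, and every other operation takes their maximum.

THEOREM 5.2. *Fix $k$, $\mu$, $\rho$ and $\theta>0$. Consider databases with $D$ keys and at most $k$ key columns, in each of which the $i$-th largest frequency is at most $\mu(D/i)^\theta$.*

*(a) If $\theta<1$, then for every fixed $\epsilon$, the number of keys satisfying any $\rho$-local condition has an $\epsilon$-accurate estimator that reads $O(D/\ln D)$ rows in expectation. For small $\epsilon$, some selection requires $\Omega(D/\ln D)$ rows.*

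*(b) If $\theta\ge1$, $k\ge3$, $\epsilon<1/6$ and $D$ is large, there is a join of two tables for which every $\epsilon$-accurate estimator of the number of distinct values in a column of the result needs $q\ge1/3$.*

*Proof.* (a) Put $\lambda=k\mu/(1-\theta)$. The frequencies of any $j$ keys sum to at most $\lambda D^\theta j^{1-\theta}$. In particular $n\le\lambda D$.

Let $X_0$ be the set of keys of frequency above a threshold $d$, so that $|X_0|/D\le\lambda/d$. Let $X_{i+1}$ be the set of all keys in rows that contain a key of $X_i$. Then $|X_{i+1}|/D\le k\lambda(|X_i|/D)^{1-\theta}$, and so
$$|X_\rho|/D\le(k\lambda)^\rho(\lambda/d)^{(1-\theta)^\rho}.$$
This is at most $\epsilon/2$ for a sufficiently large constant $d$.

If $v\notin X_\rho$, every key met in exploring $\mathcal B_\rho(v)$ has frequency at most $d$. So $t=(2kd)^\rho$ lookups suffice to read $\mathcal B_\rho(v)$. Let the algorithm evaluate the condition if it completes this exploration within $t$ lookups, and output $0$ otherwise. Theorem 4.1 with accuracy $\epsilon/2$ gives $q=O(1/\ln D)$, and hence $qn=O(D/\ln D)$. The lower bound is Corollary 5.1.

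(b) Let $D'=\lfloor D/3\rfloor$. Take tables $R_1(x,y)$ and $R_2(y)$ in which all three columns are $(\theta,1)$-Zipfian with $D'$ values. The most frequent $y$ in $R_1$ has at least $D'$ rows, so we can pair it with every $x$. Let the three columns have disjoint sets of keys, with one exception. The rarest key of $R_2$, which has a single row, equals either the most frequent or the rarest $y$ of $R_1$. Add rows with fresh keys to $R_2$ until there are $D$ keys in all. The frequency bounds still hold.

The join has $D'$ distinct values of $x$ in the first case and one in the second. These counts differ by more than $2\epsilon D$. The two databases differ in one row, so their samples are within distance $q$. An $\epsilon$-accurate estimator needs this distance to be at least $1/3$. ∎

## 6 Discussion

The sample sizes in [16] do not grow when the database holds several copies of the same data. Ours share this property for queries that ignore duplicates. Suppose that each row of a duplicate-free database is stored $c$ times. Sample at the rate $q'$ with $1-(1-q')^c=q$, and discard duplicates. This produces $S_q$ for the original database, and for $q\le1/2$ it reads $O(q)$ rows per original row.

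The example in Theorem 5.2(b) also explains why a cursor in Definition 2.1 ranges over all tables. With a separate index on $R_2$, a constant fraction of the starting values would reach the same row in a few lookups. Lemma 4.3 would fail, and no small sample could replace the index.

The results have several limits. The error is additive, so it gives a ratio error near one only for counts much larger than $\epsilon D$. The lower bounds are for worst-case conditions, and particular queries can be easier. We have not determined the dependence on $\epsilon$ and $\rho$ in Theorem 5.2(a). Finally, the constant $C_w$ is too large for Theorem 4.1 to give guarantees at practical table sizes, and we report no experiments.
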